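# Chromatic facets of the set covering formulation of graph coloring: beyond critical graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the polytope of the set covering formulation of graph coloring, assumed to be full-dimensional. Hansen, Labbé and Schindl proved that, for a vertex-critical graph $G$, the inequality $\sum_S x_S\ge\chi(G)$ defines a facet exactly when $\overline G$ is connected. We show that every facet $\sum_{S\in\mathcal A}x_S\ge k$ with $k\ge1$ comes from a $k$-critical induced subgraph with connected complement. We give a necessary and sufficient facet condition when, among the vertices that only $\mathcal A$ can cover, the $k$-critical subgraphs are pairwise disjoint and nonadjacent. For almost all graphs on $n$ vertices, this determines all such facets with $k\le n/(100\log_2n)$. We then prove that deciding whether $\sum_Sx_S\ge\chi(G)$ defines a facet is PSPACE-complete for every fixed chromatic number at least 3. With unbounded chromatic number, it is PSPACE-complete already for critical graphs with one additional vertex.

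**Keywords:** Graph coloring, set covering, facets, critical graphs, PSPACE-completeness

## 1 Introduction

A *coloring* of a graph $G=(V,E)$ is a partition of $V$ into stable sets, and the *chromatic number* $\chi(G)$ is the least number of sets needed. Mehrotra and Trick [MT96] compute it by covering $V$ with maximal stable sets, using one binary variable $x_S$ for each of them. Their formulation is still the basis of branch-and-price algorithms, see e.g. [ZBFW26]. We denote the convex hull of its solutions by $P(G)$ and assume throughout that it is full-dimensional.

Hansen, Labbé and Schindl [HLS09] describe the facets of $P(G)$ with right hand side 1. For larger right hand sides, they use a lemma of Sassano [Sas89] to prove that, if $G$ is vertex-critical, then

$$\sum_S x_S\ge\chi(G)\tag{1}$$

defines a facet if and only if $\overline G$ is connected. We know of no later extension of this theorem. For the corresponding inequalities of the representatives formulation, Campos et al. [CCD+15] give sufficient conditions and note that a characterization is missing. Recognizing facets is $D^p$-complete for the clique and traveling salesman polytopes [PY84, PW88]. Those polytopes have polynomial dimension, whereas the dimension of $P(G)$ can be exponential.

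Section 2 fixes the notation. In Section 3, we extend the theorem of [HLS09] to inequalities with 0/1 coefficients whose critical subgraphs are pairwise disjoint and nonadjacent. For almost all graphs, we deduce all 0/1 facets with positive right hand side up to about $\chi(G)/50$. In Section 4, we turn to arbitrary graphs. We prove that deciding whether (1) defines a facet is PSPACE-complete, both for each fixed $\chi(G)\ge3$ and for graphs that are one vertex away from being critical. Section 5 draws conclusions.

## 2 Notations and formulation

Let $\mathcal S$ be the family of maximal stable sets of $G$. We write $\mathcal S_v$ for those containing $v$, $\mathcal S_U$ for those meeting $U\subseteq V$, and $x(\mathcal A)=\sum_{S\in\mathcal A}x_S$. Then

$$P(G)=\operatorname{conv}\{x\in\{0,1\}^{\mathcal S}: x(\mathcal S_v)\ge1\ \ \forall v\in V\}.$$

The *anti-neighborhood* $AN(v)$ consists of the vertices other than $v$ that are not adjacent to $v$. As observed in [HLS09], $P(G)$ is full-dimensional exactly when $|\mathcal S_v|\ge2$ for all $v$, that is, when every $AN(v)$ contains an edge.

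We abbreviate $\chi(G[U])$ to $\chi(U)$. A set $U$ is *$k$-critical* if it is inclusionwise minimal with $\chi(U)=k$. It is *co-connected* if the complement of $G[U]$ is connected. A vertex $p$ is *critical* if $\chi(G-p)<\chi(G)$.

For $\mathcal A\subseteq\mathcal S$ and $S\in\mathcal S\setminus\mathcal A$, put

$$W=\{v:\mathcal S_v\subseteq\mathcal A\},\qquad W_S=\{v:\mathcal S_v\subseteq\mathcal A\cup\{S\}\}.$$

The sets outside $\mathcal A$ cover exactly $V\setminus W$, so the minimum of $x(\mathcal A)$ over $P(G)$ is $\chi(W)$. A facet with 0/1 coefficients and positive right hand side, or *0/1 facet* for short, therefore has the form

$$x(\mathcal A)\ge k,\qquad k=\chi(W)\ge1.\tag{2}$$

Inequality (1) is the case $\mathcal A=\mathcal S$, $W=V$.

A *minimum cover* is a family of $k$ maximal stable sets covering $W$. Its members all meet $W$, so they belong to $\mathcal A$. A function $f:\mathcal A\to\mathbb R$ is *level* if it has the same sum on all minimum covers.

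## 3 Polyhedral results

We need two known tools, which we restate and prove in our terms. The first is the lifting criterion of Cornuéjols and Sassano [CS89].

**Lemma 1** *Inequality (2) defines a facet if and only if every level function is constant and $\chi(W_S)=k$ for all $S\notin\mathcal A$.*

**Proof.** The integer points of the face $F$ defined by (2) are the covers of $V$ whose members in $\mathcal A$ form a minimum cover. Every minimum cover occurs in this way. Such a point with $x_S=0$, for a given $S\notin\mathcal A$, exists exactly when some minimum cover also covers $W_S$, that is, when $\chi(W_S)=k$.

If this fails for some $S$, then $F$ also satisfies $x_S=1$ and is not a facet. Otherwise, raising $x_S$ from 0 to 1 shows that every equation of $F$ has coefficient zero at each $S\notin\mathcal A$. The equations of $F$ are then given precisely by the level functions, and $F$ is a facet if and only if they are all multiples of $x(\mathcal A)=k$. ■

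The second is the exchange argument of [Sas89], which parallels that of Chvátal [Chv75] for stable set polytopes.

**Lemma 2** *If $I$ is stable and $\chi(W\setminus I)<k$, then a level function has the same value on all maximal stable sets containing $I$.*

**Proof.** Fix $k-1$ maximal stable sets covering $W\setminus I$. Any maximal stable set containing $I$ completes them to a minimum cover. ■

### 3.1 Facets with coefficients 0 and 1

**Theorem 1** *If (2) defines a facet of $P(G)$, then*

1. *$\mathcal A=\mathcal S_U$ for every $k$-critical set $U\subseteq W$;*
2. *every $k$-critical set $U\subseteq W$ is co-connected;*
3. *$\chi(W_S)=k$ for every $S\notin\mathcal A$.*

*These conditions are also sufficient if any two distinct $k$-critical subsets of $W$ are disjoint and have no edge between them.*

**Proof.** *Necessity.* Condition 3 is part of Lemma 1. Let $U\subseteq W$ be $k$-critical, so that $\mathcal S_U\subseteq\mathcal A$. Every member of a minimum cover meets $U$. Hence the indicator function of $\mathcal S_U$ is level, and therefore constant. This gives condition 1.

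Suppose that $U$ splits into nonempty sets $U'$ and $U''$ with all edges between them. No stable set meets both, and $\chi(U')+\chi(U'')=k$. Every minimum cover thus has exactly $\chi(U')$ members meeting $U'$. The indicator function of $\mathcal S_{U'}$ is then level and not constant, a contradiction.

*Sufficiency.* Let $U_1,\dots,U_t$ be the $k$-critical subsets of $W$, and let $f$ be level. For any choice of $v_i\in U_i$, the set $\{v_1,\dots,v_t\}$ is stable, and its removal lowers $\chi(W)$. By Lemma 2, $f$ has a single value $g(v_1,\dots,v_t)$ on the maximal stable sets containing it.

Replacing $v_i$ by a nonadjacent vertex of $U_i$ does not change $g$, since the two choices lie in a common maximal stable set. By condition 2, $g$ is constant. By condition 1, every member of $\mathcal A$ contains such a choice. So $f$ is constant, and Lemma 1 applies. ■

For $G$ critical and $\mathcal A=\mathcal S$, this is Proposition 4 of [HLS09]. The description of the facets with right hand side 1 also follows. For $k=1$ the set $W$ is stable, so the extra hypothesis holds. Condition 1 says that $\mathcal A$ is inclusionwise minimal among the families $\mathcal S_v$. It implies condition 3, because $W_S\setminus W\subseteq S$ and each vertex of $W_S$ lies in a member of $\mathcal A$, which contains $W$.

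**Example.** The extra hypothesis cannot be omitted. View the vertices of the Petersen graph as the edges of $K_5$. Its maximal stable sets are the 5 stars and the 10 triangles of $K_5$. The graph is triangle-free, and deleting any of these sets leaves a bipartite graph, so (1) satisfies conditions 1–3. However, a minimum cover must consist of two stars and the triangle avoiding their centers. There are only 10 such covers in dimension 15, so (1) is not a facet.

### 3.2 Random graphs

In almost all graphs, the extra hypothesis and condition 3 are automatic over a wide range of $k$. To obtain maximal stable sets avoiding a set $U$, we look for stable sets that *dominate* $U$, meaning that they contain a neighbor of each of its vertices. This idea comes from work on clique coloring [AK18, MMP19].

**Theorem 2** *Let $G$ be a uniformly random graph on $n$ labeled vertices. With probability tending to 1, $P(G)$ is full-dimensional and the following holds for all $1\le k\le n/(100\log_2n)$. The 0/1 facets with right hand side $k$ are exactly the inequalities*

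$$x(\mathcal S_U)\ge k,\qquad U\text{ $k$-critical and co-connected},$$

*and distinct sets $U$ give distinct facets.*

**Proof.** Put $s=\lceil1.5\log_2n\rceil$ and $m=\lfloor0.45n/s\rfloor$. The following standard properties hold with probability tending to 1 (see [Bol88] for the last one):

- every stable set has at most $2\log_2n$ vertices;
- $|AN(v)|\ge0.49n$ for every $v$;
- every set of at least $n/100$ vertices contains a stable set of size $s$.

They imply that, whenever $|U|\le n/50$ and $v\notin U$, the set $AN(v)\setminus U$ contains $m$ disjoint stable sets of size $s$.

Fix such a pair $(U,v)$ and expose only the edges of $G-U$. If these $m$ sets exist, choose them by a fixed rule. Each fails to dominate $U$ with probability at most $n2^{-s}\le n^{-1/2}$, independently of the others. The probability that the sets exist and at most one of them dominates $U$ is thus at most

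$$m\,n^{-(m-1)/2}=2^{-(0.15-o(1))n}.$$

By the entropy bound on binomial sums, there are at most $n2^{0.142n}$ pairs $(U,v)$. So with probability tending to 1, every pair has two dominating sets $I_1$ and $I_2$. Extend $I_1\cup\{v\}$ and $I_2\cup\{v\}$ to maximal stable sets. Both avoid $U$, and they are distinct because $2s>2\log_2n$.

Taking $U=\emptyset$ shows that $P(G)$ is full-dimensional. For $|U|\le n/50$ and $\mathcal A=\mathcal S_U$, we get $W=U$ and $W_S=U$ for all $S\notin\mathcal A$. In particular, $\mathcal A$ determines $U$. In the stated range, a $k$-critical set has at most $2k\log_2n\le n/50$ vertices. Both directions now follow from Theorem 1. ■

Since $\chi(G)=(1+o(1))\,n/(2\log_2n)$ for almost all graphs [Bol88], this range reaches $(1-o(1))\chi(G)/50$.

## 4 Complexity results

From now on $\mathcal A=\mathcal S$. Let FACET be the problem of deciding, for a graph $G$ with $P(G)$ full-dimensional, whether (1) defines a facet. By Lemma 1, it asks whether all level functions are constant. All our reductions are polynomial-time many-one reductions.

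**Lemma 3** *FACET belongs to PSPACE.*

**Proof.** Compute $k=\chi(G)$ and $|\mathcal S|$ in polynomial space. Consider the matrix with a column for each subset of $V$ and a row for each $k$-tuple of subsets. A row is the incidence vector of its tuple if that tuple is a minimum cover, and is zero otherwise. All level functions are constant if and only if this matrix has rank $|\mathcal S|$.

The rational rank of a 0/1 matrix with at most $M$ rows and columns can be computed in uniform $NC^2$, hence in space $O(\log^2M)$ [Mul87, ABO99]. Here $M\le2^{|V|^2}$, and each entry can be recomputed in polynomial time when needed. ■

### 4.1 Switching systems

A *switching system* consists of a finite set $X$, partitioned into two nonempty *parts* $X_1$ and $X_2$, and a list of *rules*. A rule $(h;Z_1,\dots,Z_m)$ has a *head* $h\in X$ and $m\ge1$ *tests* $Z_i$. The tests are nonempty subsets of the part not containing $h$. Every element is the head of at least one rule.

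A *state* is a set $T\subseteq X$, and we write $\overline T=X\setminus T$. A test is *uniform* if it is contained in $T$ or in $\overline T$. An element $h$ is *free* if every rule with head $h$ has a uniform test. A free element may be *switched*, that is, added to or removed from $T$. It remains free afterwards, so reachability by switches is an equivalence relation $\sim$.

Clearly $T\sim T'$ implies $\overline T\sim\overline{T'}$. Also $\emptyset\sim X_1\sim X$. The system is *invertible* if $T\sim\overline T$ for every state $T$.

Two solutions of a Boolean formula are *joined* if one can be turned into the other by changing one variable at a time, passing only through solutions. Gopalan, Kolaitis, Maneva and Papadimitriou [GKMP09] proved that it is PSPACE-complete to decide whether all solutions of a 3-CNF formula are joined.

**Lemma 4** *Deciding whether a switching system is invertible is PSPACE-hard.*

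**Proof.** Let $\varphi$ be a 3-CNF formula in which no clause contains opposite literals. Put $\Phi(u)=\varphi(y)\wedge\varphi(y')$, where $u=(y,y')=(u_1,\dots,u_n)$. All solutions of $\varphi$ are joined if and only if

$$\text{every solution of }\Phi\text{ is joined to one with }y=y'.\tag{3}$$

For a clause $K$ of $\Phi$, let $K_i$ be obtained by deleting its literal on $u_i$, if there is one.

Let $X_1=\{a_1,b_1,u_1,\dots,u_n\}$. Let $X_2$ consist of $a_2$, $b_2$ and the *flags* $e$, $e_K$, $t_{i,K}$, $t'_{i,K}$, for all $i$ and $K$. Call $X_j$ *open* if $\{a_j,b_j\}$ is uniform. We include the test $\{a_j,b_j\}$ in every rule whose tests lie in $X_j$. Thus, if one part is open, all elements of the other are free.

If $X_j$ is not open, give its elements the value 0 on the side of $a_j$ and 1 on the side of $b_j$. The test $\{z,a_j\}$ then says that $z=0$, and $Z\cup\{b_j\}$ says that all elements of $Z$ equal 1. The test $\{a_j\}$ is always uniform, and $\{a_j,b_j\}$ is not uniform. A rule expresses a disjunction of tests, and several rules express a conjunction. Polynomially many rules therefore impose the following conditions.

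| Element | When the other part is not open, it is free if and only if |
|---|---|
| $t_{i,K}$ | $K_i$ is true |
| $t'_{i,K}$ | $K_i$ is false |
| $e_K$ | $K$ is false |
| $e$ | $y=y'$ |
| $a_2,b_2$ | (never) |
| $u_i$ | the flags of value 1 are exactly the $t_{i,K}$, for all $K$ |
| $a_1,b_1$ | $e=1$, or some $e_K=1$, or $t_{i,K}=t'_{i,K}=1$ for some $i,K$ |

Call the last condition an *alarm*. A state with an open part is equivalent to $\emptyset$: empty the other part, which then becomes open, and then empty the first. A state with an alarm is also equivalent to $\emptyset$, since switching $a_1$ opens $X_1$.

Assume (3), and take a state with no open part and no alarm. If some flag of value 1 is not free, it belongs to a pair $t_{i,K},t'_{i,K}$. The other flag of the pair is free, and switching it gives an alarm.

Otherwise, reset all flags to 0. If $u$ violates a clause $K$, switch $e_K$. If $u$ is a solution, follow a path of solutions to one with $y=y'$ and switch $e$. Such a path can be followed: at a step changing $u_i$ all the $K_i$ are true, so we may set the $t_{i,K}$ to 1, switch $u_i$, and reset them. In every case we reach an alarm. All states are thus equivalent to $\emptyset$, and the system is invertible.

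Assume now that a solution $u^0$ violates (3). Start from a state $T$ with no open part, with $u=u^0$, and with all flags 0. We claim that every switch preserves three properties:

- no part is open;
- $u$ is a solution joined to $u^0$;
- every flag of value 1 is free.

These properties exclude an alarm, so none of $a_1,b_1,a_2,b_2$ is free. Switching a flag clearly preserves them. If $u_i$ is switched, the flags of value 1 are the $t_{i,K}$, so all the $K_i$ are true. The new assignment is then a solution, and these flags stay free. This proves the claim. Hence $a_1$ is never switched, and $T\not\sim\overline T$. ■

### 4.2 Graphs with fixed chromatic number

Given a switching system, build a graph $G$ as follows. Start with the stable set $X$ and a vertex $p$ adjacent to all of $X$. For each rule $(h;Z_1,\dots,Z_m)$, add the following new vertices:

- $d_1,\dots,d_m$, with $d_m$ adjacent to $p$;
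- for each $i$ and $z\in Z_i$, a vertex $c_{i,z}$ adjacent to $z$, to $d_i$ and, if $i\ge2$, to $d_{i-1}$;
- for each $z\in Z_1$, a *link* $\ell_z$ adjacent to $h$ and $c_{1,z}$.

Let $D$, $C$ and $L$ be the sets of all vertices of these three kinds.

The graph $G-L$ is bipartite, with sides $X\cup D$ and $C\cup\{p\}$. The set $L$ is stable, and the two neighbors of a link are nonadjacent. So $G$ is triangle-free and 3-colorable. It contains the 5-hole $p,h,\ell_z,c_{1,z},z$, hence $\chi(G)=3$.

The vertex $p$ is critical. Indeed, one side of a bipartition of $G-p$ consists of $X_1$, the $C$-vertices of rules with head in $X_1$, and the $D$- and $L$-vertices of rules with head in $X_2$.

The polytope $P(G)$ is full-dimensional. For $v\in X$, the set $AN(v)$ contains an edge $c_{1,z}d_1$ of a rule with head $v$. For any other $v$, it contains an edge $\ell_zc_{1,z}$ of a rule that did not create $v$.

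The *trace* of a set is its intersection with $X$. For a state $T$, let $A_T$ consist of $T$, $D$ and the links of all rules with head outside $T$. This is a maximal stable set with trace $T$.

**Lemma 5**

(a) *If $S\in\mathcal S$ has trace $T$, then $S$, $A_{\overline T}$ and some member of $\mathcal S_p$ form a minimum cover.*

(b) *If $h\notin T$ is free in the state $T$, then some minimum cover consists of a member of $\mathcal S_p$ and two sets with traces $T\cup\{h\}$ and $\overline T$.*

(c) *If $S_1,S_2,S_3$ is a minimum cover with $p\in S_3$, then the traces $T_1,T_2$ of $S_1,S_2$ satisfy $T_1\sim\overline{T_2}$.*

**Proof.** (a) The vertices outside $S\cup A_{\overline T}$ lie in $C\cup L\cup\{p\}$. A link among them has its head outside $S$, so by maximality its neighbor in $C$ belongs to $S$. These vertices therefore form a stable set together with $p$.

(b) Start with $I_1=T\cup\{h\}$, $I_2=\overline T$ and $I_3=\{p\}$. Each element of $X\setminus\{h\}$ lies in exactly one of $I_1,I_2$. Call the other one its *opposite* set.

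For a rule with head other than $h$, put its $C$-vertices in $I_3$, its $D$-vertices in $I_1$, and its links in the set opposite to its head. For a rule with head $h$, choose a uniform test $Z_j$ and put

- the links and $d_1,\dots,d_{j-1}$ in $I_3$;
- each $c_{i,z}$ with $i\le j$ in the set opposite to $z$;
- $d_j$ in the one of $I_1,I_2$ that contains $Z_j$;
- for $i>j$, each $c_{i,z}$ in $I_3$ and $d_i$ in $I_1$.

The three sets are stable and cover $G$. Every element of $X\setminus\{h\}$ is adjacent to a link in its opposite set. Hence extending the sets to maximal ones does not change their traces.

(c) The trace of $S_3$ is empty, so $\overline{T_2}\subseteq T_1$. Consider a rule with head in $T_1\cap T_2$, and put $C_i=\{c_{i,z}:z\in Z_i\}$. Its links lie in $S_3$, so $C_1$ misses $S_3$.

Suppose that $C_i$ misses $S_3$ and is contained in neither $S_1$ nor $S_2$. Then it meets both, which forces $d_i\in S_3$. Since $p\in S_3$, we get $i<m$, and $C_{i+1}$ misses $S_3$. By induction, some $C_i$ is contained in $S_1$ or in $S_2$.

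The corresponding test $Z_i$ misses $T_1$ or $T_2$, so it is uniform in every state $T$ with $\overline{T_2}\subseteq T\subseteq T_1$. The elements of $T_1\cap T_2$ can therefore be switched one after the other, leading from $T_1$ to $\overline{T_2}$. ■

**Lemma 6** *Inequality (1) defines a facet of $P(G)$ if and only if the switching system is invertible.*

**Proof.** *Necessity.* Suppose that $T_0\not\sim\overline{T_0}$. Let $g$ equal $1$ on the class of $T_0$, $-1$ on the class of $\overline{T_0}$, and $0$ elsewhere. Then $g(\overline T)=-g(T)$ for all $T$, and $g(\emptyset)=0$ since $\emptyset\sim X$. By Lemma 5(c), the function $f(S)=g(S\cap X)$ sums to zero on every minimum cover. It vanishes on $\mathcal S_p$, while $f(A_{T_0})=1$. So (1) is not a facet.

*Sufficiency.* Let $f$ be level. After subtracting a constant, we may assume that it sums to zero on minimum covers. By Lemma 2, it has a single value $\gamma$ on $\mathcal S_p$. By Lemma 5(a), $f(S)$ depends only on the trace $T$ of $S$. Writing it as $g(T)$, we have

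$$g(T)+g(\overline T)=-\gamma,\qquad g(\emptyset)=\gamma.$$

If $h\notin T$ is free, Lemma 5(b) gives $g(T\cup\{h\})=-\gamma-g(\overline T)=g(T)$. So $g$ is constant on each class, and invertibility gives $g(T)=-\gamma/2$ for all $T$. Taking $T=\emptyset$ yields $\gamma=0$, hence $f=0$. ■

**Theorem 3** *For every fixed $k\ge3$, FACET is PSPACE-complete on graphs with chromatic number $k$. For $k=3$, it remains so on triangle-free graphs in which (1) satisfies conditions 1–3 of Theorem 1 and coincides with $x(\mathcal S_U)\ge3$ for a 5-hole $U$.*

**Proof.** For $k=3$, apply Lemmas 3, 4 and 6. Every odd cycle of the graph built above contains a link and both its neighbors, and every maximal stable set contains one of these three vertices. The 3-critical sets induce odd holes, which are co-connected. This gives the additional properties.

To pass from $k$ to $k+1$, let $G$ be an instance with chromatic number $k$ and a critical vertex $p$. Form $G^+$ by adding a vertex $p'$ adjacent to $p$ and its neighbors, and then a vertex $q$ adjacent to all vertices except $p$ and $p'$. The graph $G'=G^+-\{p,q\}$ is a copy of $G$.

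The maximal stable sets of $G^+$ are $\{p,q\}$, $\{p',q\}$ and those of $G$ and $G'$. So $P(G^+)$ is full-dimensional. Up to exchanging $p$ and $p'$, every cover contains $\{p',q\}$, and its other members cover $G$. Hence $\chi(G^+)=k+1$, and $p$ and $p'$ are critical in $G^+$. It remains to show that $G$ and $G^+$ have the same answer.

A level function of $G^+$ restricts to level functions of $G$ and $G'$. Suppose both are constant. The two constants agree on any maximal stable set of $G$ avoiding $p$. By Lemma 2, the sets $\{p,q\}$ and $\{p',q\}$ have that value too.

Conversely, let $f$ be a nonconstant level function of $G$, with sum $\sigma$ on minimum covers and value $\gamma$ on $\mathcal S_p$. Give the value $\gamma$ to all new maximal stable sets. Take a minimum cover of $G^+$, containing $\{p',q\}$ by symmetry. Remove this set, and replace each other new member by a maximal stable set of $G$ containing $p$ and that member's vertices in $G$. The result is a minimum cover of $G$, so the original cover has sum $\sigma+\gamma$. The extended function is thus level and not constant. ■

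The bound $k\ge3$ is best possible. If $\chi(G)=2$, condition 2 of Theorem 1 fails, so the answer is always negative.

### 4.3 Critical graphs with one additional vertex

On critical graphs, the theorem of [HLS09] reduces FACET to a connectivity test. We now show that one more vertex brings back the full difficulty.

**Theorem 4** *FACET is PSPACE-complete on graphs $H$, of unbounded chromatic number, given with a vertex $p^*$ such that $H-p^*$ is $\chi(H)$-critical and has a connected complement.*

**Proof.** Let $G=(V,E)$ be a 3-chromatic instance from Section 4.2, with critical vertex $p$. Take three copies $V^1,V^2,V^3$ of $V$ and a fourth copy $p^*$ of $p$. Two copies are adjacent exactly when their originals are. Put $Y=V^1\cup V^2\cup V^3$ and $N=|Y|$.

Add a vertex $o$, and vertices $r_v,s_v$ for each $v\in Y$. Every pair containing an added vertex is an edge, unless it lies in one of the sets

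$$\{r_v,v\},\quad\{r_v,o\},\quad\{r_v,s_v\}\quad(v\in V^j),\qquad B^j=\{s_v:v\in V^j\}.$$

We call these the *new sets of group $j$*, for $j=1,2,3$. The maximal stable sets of the resulting graph $H$ are the new sets and the *old* sets. An old set consists of all copies of the vertices of a maximal stable set of $G$, with which we identify it. Every vertex lies in at least two of these sets, so $P(H)$ is full-dimensional.

Consider a family of these sets covering $H-p^*$. To cover the $r_v$, it needs at least $|V|$ sets from each group. There are two cases.

*Case A: some group $j$ contributes exactly $|V|$ sets.* These must be the sets $\{r_v,s_v\}$. Then $V^j$ is covered by old sets, so there are at least three of them. The group covering $o$ contributes more than $|V|$ sets. The family thus has at least $N+4$ members. With equality, it consists of a minimum cover of $G$ and $N+1$ new sets.

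*Case B: every group contributes more than $|V|$ sets.* There are then at least $N+3$ new sets. If there is no old set, covering $Y\cup\{o\}$ takes $N+1$ sets, and covering the $s_v$ takes three others. So again the family has at least $N+4$ members. If equality holds and $p^*$ is covered, it consists of one old set from $\mathcal S_p$ and $N+3$ new sets.

Next we exhibit families of $N+3$ sets that leave few vertices uncovered. Let $\mathcal F$ consist of any minimum cover of $G$ and all the sets $\{r_v,s_v\}$.

- $\mathcal F$ misses only $o$.
- Replacing $\{r_v,s_v\}$ in $\mathcal F$ by $\{r_v,o\}$ gives a family missing only $s_v$.
- For distinct $u,v\in V^j$, replacing $\{r_u,s_u\}$ and $\{r_v,s_v\}$ in $\mathcal F$ by $\{r_u,o\}$ and $B^j$ gives a family missing only $r_v$.
- The sets $B^1,B^2,B^3$, $\{r_v,o\}$ and $\{r_u,u\}$ for $u\in Y\setminus\{v\}$ miss only $v$ and $p^*$.

Hence $\chi(H)=\chi(H-p^*)=N+4$, and $H-p^*$ is critical. In its complement, every vertex is within distance two of $o$.

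The first three families also show that all added vertices are critical in $H$. By Lemma 2, a level function of $H$ therefore has a single value $\lambda$ on the new sets. The first family shows that every minimum cover of $G$ occurs in a minimum cover of $H$ in Case A. The last family, with $v$ a copy of $p$, shows that every member of $\mathcal S_p$ occurs in one in Case B.

The level functions of $H$ are thus obtained exactly as follows. Take a level function of $G$, with sum $\sigma$ on minimum covers and value $\gamma$ on $\mathcal S_p$, and choose $\lambda$ so that

$$\sigma+(N+1)\lambda=\gamma+(N+3)\lambda.$$

This means $\lambda=(\sigma-\gamma)/2$. If the function on $G$ is constant, then $\sigma=3\gamma$ and $\lambda=\gamma$, so its extension is constant too. Hence $G$ and $H$ have the same answer, and Lemmas 3, 4 and 6 complete the proof. ■

## 5 Conclusion

Every 0/1 facet of a full-dimensional $P(G)$ comes from a critical induced subgraph with connected complement. Theorem 1 gives the exact facet condition when the critical subsets of $W$ are pairwise disjoint and nonadjacent. For almost all graphs, the correspondence is a bijection for right hand sides up to about $\chi(G)/50$.

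For inequality (1), conditions such as criticality, connectivity and those of Theorem 1 can be tested in the polynomial hierarchy. Unless that hierarchy equals PSPACE, no condition of this kind decides for all graphs whether (1) is a facet. This is already true for 3-chromatic graphs, and for critical graphs with one additional vertex.
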